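# Trading Cost for Capacity Violation in Crowd-Sourced Storage-Assisted Demand-Response

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the online selection and scheduling of $n$ storage sources, each with a capacity, an availability interval, a fixed cost and a unit cost, to cover the supply shortage of a microgrid. Hajiesmaili, Chen, Mallada and Chau gave a fractional algorithm with cost ratio $O(n\log n)$ and capacity violation $O(\log n)$. As in their theorem, we assume that the optimal cost is known and that there is no per-slot discharge limit. For every $M\ge2$, we give a randomized integral algorithm with expected cost ratio $O(M\min\{\log n,\log\log(n\Gamma)\})$ and violation at most $\log_M n+15$. Here $\Gamma\le\infty$ is a known bound on the ratio between the usable capacities of the sources. A deterministic fractional algorithm has the same guarantee. For quasi-polynomial $\Gamma$, we prove matching lower bounds along the whole trade-off. In that case the best cost ratio is $\Theta(\log\log n)$, and once the ratio $\alpha$ exceeds a constant multiple of this, the least violation is $\Theta(1+\log n/\log(\alpha/\log\log n))$.

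## KEYWORDS

Microgrid, demand response, online algorithms, bi-criteria competitive ratio

## 1 INTRODUCTION

A microgrid that relies on renewable generation faces shortages that are hard to forecast. The electric vehicles and home batteries of its customers can cover them, but each device is present only for a limited time and must be paid. Hajiesmaili et al. [11] formalized this task as the Source Selection and Scheduling Problem (S3P).

Their main result [11, Theorem 3.2] is a fractional $(O(n\log n),O(\log n))$-competitive algorithm. The first factor bounds the cost, and the second bounds the violation of the capacities. The theorem assumes that the optimal cost is known, and it omits the per-slot discharge limits. We work in the same setting.

The strongest related guarantees that we know come from scheduling with startup costs [3, 6]. With $n$ machines known in advance and $J$ jobs, they are $(O(\log n),O(\log n))$ for fractional solutions and $(O(\log n\log(nJ)),O(\log n))$ for integral ones. The proof in [11] follows that analysis, on an instance rescaled so that the optimum has order $n$. We therefore take these stronger bounds as our benchmark.

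**Challenges.** For general machines, logarithmic violation is unavoidable at any cost [5, 6]. An improvement must therefore use the fact that sources are available in intervals. Earliest-departure-first scheduling exploits intervals but ignores prices, while exponential penalties handle prices but ignore departures. In addition, independent rounding of a fractional solution loses a logarithmic factor.

**Contribution.** Let $\Gamma\in[1,\infty]$ be a known bound on the ratio between the usable capacities of the sources (Sec. 2.2), and put
$$L=\min\{\log n,\ \log\log(n\Gamma)\}.$$

▷ For every $M\ge2$, we design a deterministic fractional algorithm that is $(O(ML),\log_M n+15)$-competitive. It places copies of each source on a geometric ladder of prices and runs earliest-departure-first separately on each level.

▷ We round this solution online. The expected cost grows by a constant factor, and the same violation bound holds with probability one.

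▷ We prove lower bounds for fractional and randomized algorithms. The cost ratio $\alpha$ is $\Omega(L)$ whenever the violation $\beta$ is at most $n$, and $\beta=\Omega(\log n/\log(2+\alpha/\log\log n))$. Thus our trade-off is optimal up to constants when $\Gamma$ is quasi-polynomial in $n$. For arbitrary $\Gamma$ it is optimal when $\alpha\ge L^{1+\delta}$, for any fixed $\delta>0$.

**Table 1: Some guarantees of the integral algorithm**

| $\Gamma$ | $M$ | Cost ratio | Violation |
|---|---|---|---|
| quasi-polynomial | $2$ | $O(\log\log n)$ | $O(\log n)$ |
| quasi-polynomial | $\sqrt{\log n}$ | $O(\sqrt{\log n}\,\log\log n)$ | $O(\log n/\log\log n)$ |
| arbitrary | $2$ | $O(\log n)$ | $O(\log n)$ |
| arbitrary | $n^{\delta}$ | $O(n^{\delta}\log n)$ | $1/\delta+15$ |

Sec. 2 defines the problem, Sec. 3 presents the algorithms, and Sec. 4 gives the lower bounds. Sec. 5 discusses earlier work and Sec. 6 concludes. The proofs are in the appendix.

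## 2 PROBLEM FORMULATION

### 2.1 System Model

Time consists of slots $t=1,\dots,T$. The shortage, or demand, $d_t\ge0$ is revealed at the start of slot $t$. There are at most $n$ sources, where $n\ge4$. Source $i$ is revealed when it arrives and has three attributes.

**Available interval:** It can serve in the slots of $\mathcal T_i=[a_i,b_i]$.

**Capacity:** It can supply $c_i>0$ units in total.

**Cost:** Selecting it costs $f_i\ge0$, and each unit it supplies costs $u_i\ge0$.

Logarithms are to base 2 unless indicated.

### 2.2 Problem Formulation

Let $y_i(t)\ge0$ be the supply of source $i$ in slot $t$, with $y_i(t)=0$ outside $\mathcal T_i$. The offline problem is
$$\mathrm{OPT}=\min\sum_i\Big(f_ix_i+u_i\sum_t y_i(t)\Big)\quad\text{s.t.}\quad \sum_t y_i(t)\le c_ix_i,\quad \sum_i y_i(t)=d_t,\quad x_i\in\{0,1\}.$$

An online algorithm is given $n$, a budget $B>0$, and $\Gamma$. The *usable capacity* of source $i$ is $\hat c_i=\min\{c_i,B/u_i\}$, where $B/0=\infty$. No solution of cost at most $B$ draws more than $\hat c_i$ from $i$. An input is *admissible* if it has at most $n$ sources, $\mathrm{OPT}\le B$, and $\max_i\hat c_i\le\Gamma\min_i\hat c_i$. The setting of [11] is $B=\mathrm{OPT}$ and $\Gamma=\infty$.

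*Definition 2.1.* An online algorithm maintains nondecreasing values $x_i(t)\in[0,1]$ and fixes $y_i(t)$ in slot $t$. It is $(\alpha,\beta)$-*competitive* if, on every admissible input, its expected cost is at most $\alpha B$ and it always satisfies
$$\sum_i y_i(t)=d_t,\qquad \sum_{t'\le t}y_i(t')\le\beta c_ix_i(t),\tag{1}$$
$$y_i(t)\le d_t\,x_i(t).\tag{2}$$
It is *integral* if all $x_i(t)\in\{0,1\}$. The input does not depend on the algorithm's random choices.

For integral algorithms, (1) implies (2). The relaxation S3P-LP of [11] omits (2), so our fractional solutions obey a stricter requirement. Sec. 3.3 gives a better bound when (2) is dropped.

## 3 ONLINE SOLUTION

Fix $M\ge2$. We first build a fractional solution (Sec. 3.1) and then round it (Sec. 3.2).

### 3.1 Online Competitive Fractional Algorithm

*3.1.1 Scaling.* Discard the sources with $f_i>B$, and set
$$\epsilon=\frac1{\log n},\qquad K=\min\big\{n,\ (4+\log n)^2(2+\log_{1+\epsilon}\Gamma)\big\},\qquad \Lambda=\max\{4,\lceil\log K\rceil\},\qquad N=2^\Lambda .$$
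Then $\Lambda=O(L)$. For each source $i$, define:

- the *weight* $w_i$, the least number $2^hB/n\ge f_i$ with integer $h\ge0$;
- the *size* $\bar c_i$, which is $\hat c_i$ rounded up to a power of $1+\epsilon$;
- the *entry price* $e_i$, which is $\Lambda w_i/\bar c_i+u_i$ rounded up to a power of 2.

The triple $(w_i,\bar c_i,e_i)$ is the *type* of $i$. There are at most $2+\log n$ weights and $2+\log_{1+\epsilon}\Gamma$ sizes. Since $u_i\le B/\hat c_i\le2nw_i/\bar c_i$, a given weight and size allow at most $4+\log n$ entry prices. Hence there are at most $K\le N$ types.

*3.1.2 Online Fractional Algorithm.* A source supplies energy first through tokens and later through reserves.

**Candidates and tokens.** Each type has at most one *candidate*. A vacancy is filled by the latest-departing available source of that type that has never been a candidate, if there is one.

Candidate $j$ has a meter $m_j$, initially zero. While $m_j<\Lambda w_j$, it owns $2^{\lfloor m_j/w_j\rfloor}-1$ *tokens*, and $x_j$ is this number divided by $N$. When $m_j$ reaches $\Lambda w_j$, the source is *promoted* and we set $x_j=1$. On promotion or departure it ceases to be the candidate and its tokens are deleted, but $x_j$ keeps its value. Sources that have never been candidates have $x_j=0$.

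Order the candidates by entry price, breaking ties by a fixed order of arrival. Order the tokens by owner, and then by creation. If at least $N$ tokens exist, let $R$ be the first $N$, let $j^*$ be the owner of the last token of $R$, and put $\theta=e_{j^*}$. Otherwise put $\theta=\infty$.

**Reserves.** A promoted source $j$ receives a *reserve* of $\bar c_j$ units at every level $\ell\in\mathbb Z$ with $M^\ell\ge e_j$. Let $\mu$ be the least $M^\ell$ such that some available source has a nonempty reserve at level $\ell$. If no promoted source is available, put $\mu=\infty$.

**Price.** The current price is $\lambda=\min\{\theta,\mu\}$. Candidate $j$ is *boosted* if $e_j\le\lambda$ and, when $j^*$ exists, $j$ does not come after $j^*$.

---

**Algorithm 1:** LadFrc, in slot $t$

1. Remove the departed sources, register the arrivals, and fill vacancies.
2. While part of $d_t$ is uncovered, compute $\lambda$ and perform the following *step*.
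   - Advance a global clock and all boosted meters at rate 1, and cover demand at rate $1/\lambda$. Nothing is covered if $\lambda=\infty$.
   - If $\lambda=\theta<\infty$ (a *token step*), the owner of each token in $R$ supplies a $1/N$ share for that token.
   - If $\lambda=\mu<\theta$ (a *reserve step*), use the nonempty available reserve of price $\mu$ whose source departs first.
   - End the step when $d_t$ is covered, the reserve empties, or a boosted meter $m_j$ reaches the next multiple of $w_j$. Update tokens, promote sources, and fill vacancies.

---

**Theorem 3.1.** *For every $M\ge2$, LadFrc is a deterministic $(216M\Lambda,\ \log_M n+15)$-competitive fractional algorithm. It takes polynomially many steps in $n$ and $T$.*

The proof is in Appendix A.1. Its main point is that earliest-departure-first is optimal within each level. The demand that passes a level is therefore bounded by what the offline optimum serves from sources that have no counterpart on that level yet. This argument works for any spacing $M$ of the levels.

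### 3.2 Randomized Rounding Algorithm

The integral algorithm LadInt simulates LadFrc, selects every promoted source, and copies every reserve step. In a token step, it chooses one token of $R$, selects its owner, and lets that owner serve the whole step.

Give each token the weight of its owner, and let $S_\Lambda$ be the set of all tokens ever created. For $h=\Lambda,\dots,5$, put each token of $S_h$ into $S_{h-1}$ independently with probability $\frac12+2^{-h/4}$. A token's coins are flipped when it is created.

---

**Algorithm 2:** LadInt, in a token step

1. Set $h\leftarrow\Lambda$ and $A\leftarrow R$.
2. While $h>4$ and $|A\cap S_{h-1}|\ge2^{h-1}$, replace $A$ by the first $2^{h-1}$ tokens of $A\cap S_{h-1}$ and decrease $h$ by one.
3. Choose the first token of minimum weight in $A$.

---

**Theorem 3.2.** *For every $M\ge2$, LadInt is an integral $(O(ML),\ \log_M n+15)$-competitive algorithm. The violation bound holds for every outcome of the coins.*

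The proof is in Appendix A.2.

### 3.3 Two Simpler Variants

The same analysis covers zero violation and the relaxation S3P-LP (Appendix A.3).

**Proposition 3.3.** *(a) There is a deterministic integral $(n,1)$-competitive algorithm.*

*(b) If (2) is dropped, then for every $M\ge2$ and every $\Gamma$ there is a deterministic fractional $(12M,\ \log_M n+15)$-competitive algorithm.*

For $M=2$, part (b) replaces the factor $O(n\log n)$ of [11] by 24 on the relaxation studied there.

## 4 PERFORMANCE LIMITS

The following bounds apply to fractional and randomized algorithms. They persist if OPT is announced exactly, because one more source and slot at the end of the input can raise OPT to $B$. The proofs are in Appendix A.4–A.6.

### 4.1 Limits on Cost and Violation

**Theorem 4.1.** *Every $(\alpha,\beta)$-competitive algorithm has $\alpha=\Omega(\log\log n)$. If $\beta\le n$, then $\alpha=\Omega(L)$.*

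**Theorem 4.2.** *Even for $\Gamma=1$, every $(\alpha,\beta)$-competitive algorithm satisfies the following.*

*(a) $\beta=\Omega\big(\log n/\log(2+\alpha/\log\log n)\big)$.*

*(b) If $m\ge1$ is an integer and $\eta=1-\beta/(m+1)>0$, then $\alpha\ge\frac\eta4\lfloor n/(m+1)\rfloor^{1/m}$. This holds even without (2).*

By (b), every fixed $\beta<2$ forces $\alpha=\Omega(n)$, which matches Proposition 3.3(a).

**Corollary 4.3.** *Let $\beta^*(\alpha)$ be the infimum of the violations achievable with cost ratio $\alpha$. For large $n$, the following hold both for fractional algorithms and for randomized integral algorithms.*

*(i) If $\log\Gamma\le(\log n)^{O(1)}$ and $\alpha$ is at least a sufficiently large constant times $\log\log n$, then*
$$\beta^*(\alpha)=\Theta\Big(1+\frac{\log n}{\log(\alpha/\log\log n)}\Big).$$

*(ii) For any $\Gamma$ and fixed $\delta>0$, if $\alpha\ge L^{1+\delta}$, then $\beta^*(\alpha)=\Theta(1+\log n/\log\alpha)$.*

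*(iii) For any $\Gamma$, if $\log\alpha/\log\log n\to\infty$, then $\beta^*(\alpha)=(1+o(1))\log n/\log\alpha+O(1)$.*

*Proof.* For the upper bounds, apply Theorem 3.2 with $M=\Theta(\alpha/L)$. The lower bounds in (i) and (ii) follow from Theorem 4.2(a) and $\beta\ge1$. For (iii), we may assume $\beta\le\log n$. Theorem 4.2(b) with $m=\lceil\beta\rceil$ and $\eta\ge1/(m+1)$ then gives $(1-o(1))\log n\le m(\log\alpha+O(\log\log n))$. □

### 4.2 Impact of the Modeling Assumptions

Neither assumption inherited from [11] can be removed from our trade-off.

**Proposition 4.4.** *(a) An algorithm that is given no budget and has expected cost at most $\alpha\cdot\mathrm{OPT}$ on all feasible inputs, for any finite $\alpha$, has $\beta\ge(n-1)/2$.*

*(b) If per-slot limits $y_i(t)\le k_i$ are imposed and $T$ may be exponential in $n$, then $\beta\ge\frac13\lfloor\log n\rfloor$, even when all sources are free.*

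## 5 RELATED WORK

S3P is due to [11], whose algorithm adapts the work of Azar and Panigrahi [6] and of Azar, Bhaskar, Fleischer and Panigrahi [3]. Later papers treat convex and norm objectives [4, 13]. These more general models contain online set cover and online load balancing, so they inherit lower bounds that S3P escapes. We take from [6] the idea of boosting the cheapest prefix of total mass one. Multiplicative growth comes from [1], and prices that are exponential in the load come from [2]. What we add is the ladder of earliest-departure-first schedulers, together with the proxy argument that connects it to the selection of sources. The optimality of a single such scheduler is classical [10].

A second line of work covers points by intervals without capacities. Meyerson [14] showed that the randomized ratio of the parking permit problem is logarithmic in the number of permit types, and Coester and Turoczy [9] sharpened this. Naor, Umboh and Williamson [15] treat general intervals. Keeping a few dominant intervals per cost class is standard in this line. Our random tree in Appendix A.4 is a version of Meyerson's lower bound, and our halving arguments follow the pattern of [1, 5].

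Finally, LadInt uses the repeated halving of quasi-uniform sampling, due to Varadarajan [16] and refined by Chan et al. [8]. Bhore, Gupta and Kumar [7] adapted that method to online hitting set, and Hathcock et al. [12] round bottomless rectangles online with an $O(\log\log n)$ loss. Our tokens disappear at times not known in advance, so we prove the version we need.

## 6 CONCLUSION AND FUTURE WORK

With a known budget and no per-slot limits, we determined the trade-off between cost and violation in S3P up to constant factors for quasi-polynomial $\Gamma$. For larger $\Gamma$, a gap remains when $\alpha$ is close to $L$. For example, with $\Gamma=\infty$ and $\alpha=\Theta(\log n)$, our bounds place $\beta^*$ between orders $\log n/\log\log n$ and $\log n$. The trade-off for deterministic integral algorithms is also open. Our constants are large, and we have not evaluated the algorithms on traces.

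## A APPENDIX

### A.1 Proof of Theorem 3.1

We first check that every slot terminates. If $d_t>0$, some undiscarded source is available. Either it is promoted, and then $\lambda<\infty$, or its type has a candidate. When $\lambda=\infty$, all candidates are boosted. So every step ends. Meters reach new multiples at most $n\Lambda$ times in total, and a finite demand empties finitely many reserves.

Let $\tau$ be the final value of the clock, and let $\lambda(s)$ be the price at clock time $s$. The *volume* of a step is the demand it covers, namely its duration divided by $\lambda$. The definitions give two facts.

- **(F1)** A boosted candidate has $e_j\le\lambda$, and every other candidate has $e_j\ge\lambda$.
- **(F2)** In a token step, all owners of tokens in $R$ are boosted.

**Lemma A.1.** *We have $\sum_jw_jx_j\le5\tau$, and the unit costs total at most $\tau$.*

*Proof.* A source that supplies energy has $u_j\le e_j\le\lambda$. So the unit cost of a step is at most its duration.

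For the first claim, whether or not $j$ is promoted,
$$\int_0^{m_j}2^{\lfloor m/w_j\rfloor}\,dm\ \ge\ w_j\big(2^{\lfloor m_j/w_j\rfloor}-1\big)\ \ge\ \tfrac N2\,w_jx_j .$$
The integrand is one plus the number of tokens of $j$. Each candidate owns fewer than $N/2$ tokens, so the boosted candidates own at most $3N/2$ together. There are at most $N$ of them. Hence the integrals sum to at most $5N\tau/2$. □

Fix an optimal solution, with selected set $S^*$ and supplies $y_i^*(t)$. Put $Y_i=\sum_ty_i^*(t)\le\bar c_i$. For a clock time $s$ in slot $t$, let $z_i(s)=y_i^*(t)/d_t$. Then
$$\sum_{i\in S^*}z_i(s)=1,\qquad\int_0^\tau\frac{z_i(s)}{\lambda(s)}\,ds=Y_i.\tag{3}$$
Write $W^*=\sum_{i\in S^*}w_i$ and $E=\sum_{i\in S^*}e_iY_i$.

We assign *proxies* to the sources of $S^*$. Suppose $j$ has just become a candidate.

- If $j\in S^*$ and $j$ has no proxy, set $\sigma(j)=j$.
- Otherwise, if some available $i\in S^*$ of the same type has no proxy, set $\sigma(i)=j$ for one such $i$.

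A source of $S^*$ without a proxy has never been a candidate. The rule for filling vacancies therefore gives $b_{\sigma(i)}\ge b_i$. Also, $\sigma$ is injective and preserves types.

Call $i\in S^*$ *waiting* if it is available and does not yet have a promoted proxy. Define
$$\omega=\int_0^\tau\sum_{i\text{ waiting at }s}z_i(s)\,ds .$$

**Lemma A.2.** $\omega\le2\Lambda W^*+E$.

*Proof.* For each $i\in S^*$, mark $\sigma(i)$ and the source that is the candidate of $i$'s type when $i$ arrives, whenever these exist. The marked sources have total weight at most $2W^*$.

While $i$ waits, its type has a marked candidate. Indeed, if $\sigma(i)$ is already defined, it has neither departed nor been promoted, so it is still the candidate. Otherwise $i$ has never been a candidate, so its type has some candidate $j$. Either $j$ was the candidate when $i$ arrived, or it was chosen later and then became a proxy. In both cases it is marked.

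The clock time during which some marked candidate is boosted is at most $2\Lambda W^*$. By (3), this time contributes at most $2\Lambda W^*$ to $\omega$. At all other times, (F1) gives $\lambda\le e_i$ for every waiting $i$. By (3) again, these times contribute at most $\sum_i\int z_i\,e_i/\lambda\,ds=E$. □

The next lemma is the optimality of earliest-departure-first [10], in the form we use.

**Lemma A.3.** *Consider finitely many steps with given volumes, and reserves that are each usable from some step until their source departs. Suppose each step is served in full by a usable nonempty reserve of earliest departure if one exists, and is otherwise unserved. Then no fractional assignment of the volumes to usable reserves leaves less volume unserved.*

*Proof.* Going backward in time, call a step *critical* if it is unserved, or if its reserve is usable at a later critical step. Let $\mathcal J$ be the set of reserves usable at some critical step.

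Take $j\in\mathcal J$ and the last critical step at which it is usable. Suppose $j$ is nonempty at the start of that step. Then the step is served by a reserve that departs no later than $j$ and is usable at a later critical step. So $j$ is usable there too, a contradiction. Thus $j$ was emptied earlier, and every step it served is critical.

It follows that the critical volume equals the unserved volume plus the total size of $\mathcal J$. Any assignment can serve critical steps only from $\mathcal J$. □

**Lemma A.4.** $\tau\le2M(\omega+E)\le36M\Lambda B$.

*Proof.* Let $V_\ell$ be the volume covered at prices above $M^\ell$. Consider the steps that have finite price above $M^\ell$ or are served by level $\ell$. On these steps, level $\ell$ behaves as in Lemma A.3 and leaves exactly $V_\ell$ unserved.

Compare with the following assignment. It sends the share $z_i$ of each such step to the level-$\ell$ reserve of $\sigma(i)$, whenever $i$ is available, is not waiting, and has $e_i\le M^\ell$. This is feasible because $\sigma$ is injective, $b_{\sigma(i)}\ge b_i$, and $Y_i\le\bar c_{\sigma(i)}$. All the steps considered have $\lambda\ge M^\ell$, so
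$$V_\ell\le\int_{M^\ell\le\lambda(s)<\infty}\ \sum_{i\text{ waiting}}\frac{z_i(s)}{\lambda(s)}\,ds+\sum_{i\in S^*:\,e_i>M^\ell}Y_i.\tag{4}$$

The steps of finite price have total duration at most $\sum_\ell M^{\ell+1}V_\ell$. Multiply (4) by $M^{\ell+1}$, sum over $\ell$, and use $\sum_{\ell:M^\ell\le p}M^{\ell+1}\le2Mp$. This bounds that duration by $2M(\omega_{\rm fin}+E)$, where $\omega_{\rm fin}$ is the part of $\omega$ accumulated at finite prices.

At infinite price no promoted source is available, so every available $i\in S^*$ is waiting. Those steps therefore last exactly $\omega-\omega_{\rm fin}$. This proves the first inequality.

Let $F^*$ and $U^*$ be the fixed and unit costs of the optimum. Then $W^*\le2F^*+B$ and $E\le2\Lambda W^*+2U^*$. By Lemma A.2,
$$\tau\le4M(\Lambda W^*+E)\le4M(6\Lambda F^*+3\Lambda B+2U^*)\le36M\Lambda B.\qquad\square$$

Since $f_j\le w_j$, Lemmas A.1 and A.4 bound the cost by $6\tau\le216M\Lambda B$.

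It remains to bound the loads. Put $\tau_0=36M\Lambda B$. The supply of source $j$ has three parts.

**Part 1: token steps.** Source $j$ is boosted for a duration of at most $\Lambda w_j$, at prices of at least $e_j$. The total volume of these steps is at most $\Lambda w_j/e_j\le\bar c_j$.

**Part 2: reserves with $e_j\le M^\ell<\tau_0/\bar c_j$.** We have $\tau_0/(\bar c_je_j)\le36MB/w_j\le36Mn$. So there are at most $2+\log_M(36n)$ such reserves.

**Part 3: higher reserves.** All steps with $\lambda\ge\tau_0/\bar c_j$ together have volume at most $\bar c_j$, because $\tau\le\tau_0$.

The total load is therefore at most
$$(1+\epsilon)\big(4+\log_M(36n)\big)c_j\le(\log_Mn+15)\,c_j,$$
using $\epsilon\le\frac12$ and $\epsilon\log_Mn\le1$. This gives (1) for promoted sources, for which (2) is trivial.

An unpromoted source takes a share of at most $x_j$ of each token step. This gives (2), and it bounds the load by $x_j\bar c_j$, which gives (1). Finally, the load bound shows that $O(n\log n)$ reserves are emptied, so there are $O(T+n\log n)$ steps. □

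### A.2 Proof of Theorem 3.2

The simulated run of LadFrc does not depend on the coins. By (F2), the source that serves a token step is boosted in that step. Part 1 above bounds the whole volume of such steps, so the load bound holds for every outcome. As in Lemma A.1, unit costs total at most $\tau$ and promoted sources cost at most $5\tau$.

It remains to bound the total weight of the distinct chosen tokens. Write $w(S)$ for the weight of a set of tokens. Source $j$ creates at most $Nx_j$ tokens, so $w(S_\Lambda)\le5N\tau$. Call a token *live* between its creation and its deletion.

**Lemma A.5.** *Let $S$ be a set of tokens and $r\ge1$. Let $\mathcal F$ be the family of distinct $r$-element sets that occur during the run as the first $r$ live tokens of $S$. Then $\sum_{A\in\mathcal F}\min_{a\in A}w(a)\le2w(S)$.*

*Proof.* For $v>0$, let $S^v$ consist of the tokens of $S$ of weight at least $v$. A set $A\in\mathcal F$ of minimum weight at least $v$ also occurs as the first $r$ live tokens of $S^v$. The live part of $S^v$ starts empty and changes at most $2|S^v|$ times. So there are at most $2|S^v|$ such sets. Integrate over $v$. □

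Throughout Algorithm 2, $A$ consists of the first $2^h$ live tokens of $S_h$. Condition on $S_h$. This fixes the family $\mathcal F$ of Lemma A.5 for $S=S_h$ and $r=2^h$.

For $h>4$, the algorithm can stop at a given $A\in\mathcal F$ only if fewer than half of its tokens enter $S_{h-1}$. By Hoeffding's inequality, this has probability at most $q_h=\exp(-2^{1+h/2})$. Put $q_4=1$. Stopping at the same set again chooses the same token. Hence the distinct tokens chosen at level $h$ have expected weight at most $2q_h\,\mathbb E\,w(S_h)$. Moreover,
$$\mathbb E\,w(S_h)\le w(S_\Lambda)\,2^{h-\Lambda}\prod_{h'\ge5}\big(1+2^{1-h'/4}\big)=O(2^h\tau),$$
since the product converges. As $\sum_h2^hq_h<\infty$, the expected total is $O(\tau)=O(MLB)$. □

### A.3 Proof of Proposition 3.3

(a) Give each source with $f_i\le B$ one reserve of size $\min\{c_i,(B-f_i)/u_i\}$, or $c_i$ if $u_i=0$. Run earliest-departure-first. The optimum fits into these reserves, so Lemma A.3 shows that all demand is covered. Each source costs at most $B$.

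(b) Define $e_i$ with $\Lambda=1$, give every source its reserves on arrival, and use no tokens. Set $x_i=\min\{1,\mathrm{load}_i/\bar c_i\}$. The cost is at most $\sum_ie_i\,\mathrm{load}_i\le\tau$. With $\sigma(i)=i$, no source ever waits, so the proof of Lemma A.4 gives $\tau\le2ME\le12MB$. Parts 2 and 3 of the load bound give (1) when $x_i=1$. Otherwise the load equals $\bar c_ix_i$. □

### A.4 Proof of Theorem 4.1

Taking expectations turns a randomized algorithm into a deterministic fractional one with the same guarantee. So in all lower bounds we assume that the algorithm is deterministic, and we build the input adaptively. Let $n$ be large.

**A random tree.** Put
$$H=\lfloor\sqrt{\log n}\rfloor,\qquad D=\lceil\log H\rceil+1,\qquad C=2D^H,\qquad \nu=\lfloor\tfrac12\log H\rfloor,\qquad g=\nu/8.$$
Then $C=n^{o(1)}$ and $g=\Theta(\log\log n)$.

A *tree of price $\pi$* is a complete $D$-ary tree of height $H$ whose leaves are consecutive slots. Each node of height $h$ is a source available in the slots below it, with fixed cost $\pi2^h$, zero unit cost and capacity $C$. There are at most $C$ nodes.

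The root is *active*, and so is the first child of every active node. Each later child is active with probability $1/2$ if its left neighbor among the siblings is active, and is inactive otherwise. Active leaves have demand 1, and the other leaves have demand 0.

Let $V\in[1,C/2]$ be the total demand, and let $Z$ be the least cost of covering it with the tree's sources. Let $X$ be the algorithm's payment to these sources, and let $V_0$ be the part of $V$ that it covers from other sources.

**Lemma A.6.** *Suppose every outcome of the tree extends the current input admissibly. Then some outcome satisfies $X+\pi V_0\ge\pi V/2+gZ$.*

*Proof.* The number of active children of an active node is distributed as $\min\{G,D\}$, where $\Pr[G\ge r]=2^{1-r}$ for $r\ge1$. Hence $\mathbb EV=2^H(1-2^{-D})^H\ge2^{H-1}$.

*Online cost.* Condition on the input through an active leaf $t$. Each ancestor of $t$ has at most one further active child in expectation. So the ancestor of height $h$ has, from $t$ on, expected demand at most $1+\sum_{r=1}^h2^{r-1}=2^h$.

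For each source $i$ of height $h$, attribute every increase of $x_i$ to the first active leaf in its interval at or after that increase, if there is one. By (2), an increase $\Delta$ lets $i$ cover at most $2^h\Delta$ more demand in expectation, and it costs $\pi2^h\Delta$. Summing gives $\mathbb EX\ge\pi\,\mathbb E(V-V_0)$.

*Offline cost.* Let $\pi2^h\zeta_h$ be the expected optimal cost of the subtree of an active node of height $h$, so that $\zeta_0=1$. Jensen's inequality and the identity $\mathbb E(G-r)^+=2^{1-r}$ for integers $r\ge1$ give
$$\zeta_h\le\mathbb E\min\{1,G\zeta_{h-1}/2\}\le\zeta_{h-1}\big(1-2^{-\lceil2/\zeta_{h-1}\rceil}\big).$$
If $\zeta_H>2/\nu$, then all $\zeta_h>2/\nu$. This yields $\zeta_H\le(1-2^{-\nu})^H\le e^{-\sqrt H}<2/\nu$, a contradiction. So $\zeta_H\le2/\nu$, and therefore $g\,\mathbb EZ\le\pi\,\mathbb EV/2$.

The claimed inequality thus holds in expectation, and hence for some outcome. □

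**The bound $\Omega(\log\log n)$.** Suppose $\alpha\le g/2$. Present $\lfloor n/C\rfloor$ trees of price $B2^{-H-1}$ in succession, each with the outcome given by Lemma A.6. Here $V_0=0$, so $Z\le X/g$.

Before each tree the algorithm has paid at most $\alpha B$, so $\mathrm{OPT}\le B/2$. The tree adds at most $B/2$, so the input stays admissible. Each tree costs the algorithm at least $B2^{-H-2}$. The total is $n^{1-o(1)}B>\alpha B$, a contradiction.

**The bound $\Omega(L)$.** We may assume $\log\Gamma\ge(\log n)^4$, since otherwise $L=O(\log\log n)$. Put $\rho=4n^2$, $h=\lfloor\log\min\{n,\log_\rho\Gamma\}\rfloor=\Omega(L)$, and $m=2^h$. Source $i\in\{1,\dots,m\}$ has fixed cost $B$, zero unit cost, capacity $(h+1)\rho^i$, and interval $[1,(h+1)(m+1-i)]$.

Start with the range $[l,r]=[1,m]$. For $q=0,\dots,h-1$, issue demand $\rho^l$ in slot $(h+1)(m-r)+q+1$. Then discard the half of the range with the larger sum of $x_i$. Any one source of the current range can serve all demands so far, so the input is admissible.

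At each demand, the sources above $r$ have departed. Those below $l$ can supply at most $2\beta(h+1)\rho^{l-1}\le\rho^l/2$, because $\beta\le n$. By (2), the range has $\sum x_i\ge\frac12$, so the discarded half has $\sum x_i\ge\frac14$. The discarded halves are disjoint. Hence $\alpha\ge h/4$. □

### A.5 Proof of Theorem 4.2

Both inputs consist of disjoint rounds. Each round has one free source, and a sequence of increasingly expensive alternatives to it. Slots left over at the end of a round have no demand. Clearly $\alpha\ge1$.

**(a)** Assume $\beta\le\log n$, as otherwise there is nothing to prove. Put
$$m=\lfloor8\beta\rfloor+1,\qquad Q=2+64\alpha/g,\qquad \pi_j=8\alpha BQ^{j-m}/C.$$
The free source has capacity $C$ and stays long enough for $m$ stages. Stage $j$ presents trees of price $\pi_j$, with the outcomes of Lemma A.6, until its total demand is at least $C/2$. That demand is then at most $C$. Summing over the stage,
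$$X+\pi_jV_0\ge\pi_jC/4+gZ.$$
If $X\ge\pi_jC/8$, the round ends. Otherwise $V_0>C/8$ and $Z\le2\pi_jC/g$, and the next stage begins.

During stage $j$, an offline solution can serve that stage from the free source and the earlier stages from their trees. Its cost for the round is at most
$$\sum_{j'<j}\frac{2\pi_{j'}C}{g}\le\frac{4\pi_jC}{Qg}\le\frac{\pi_jC}{16\alpha}\le\frac B2 .$$
In particular, a completed round costs it at most $1/(2\alpha)$ times what the algorithm paid in that round. By induction, $\mathrm{OPT}\le B/2$ between rounds, and the input is always admissible.

Every round ends by stage $m$, since otherwise the load of the free source exceeds $mC/8>\beta C$. A round uses at most $1+mC^2$ sources and costs the algorithm at least $\pi_1C/8=\alpha BQ^{1-m}$. Therefore
$$Q^{m-1}\ge\lfloor n/(1+mC^2)\rfloor=n^{1-o(1)}.$$
Since $m-1\le8\beta$, the claim follows.

**(b)** Put $Q=4\alpha/\eta$ and $\pi_j=BQ^{j-m}/4$. A round has $m+1$ slots and a free source of capacity 1. Slot $j\le m$ has demand 1 and a one-slot source with capacity 1, zero fixed cost and unit cost $\pi_j$. The round ends as soon as the algorithm takes at least $\eta$ from such a source. If slot $m+1$ is reached, it has demand 1 and only the free source.

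Offline, the latest demand goes to the free source and the earlier ones go to their own sources. This never costs more than $2\pi_m=B/2$. If the round ends in slot $j\le m$, it costs at most $2\pi_j/Q=\eta\pi_j/(2\alpha)$, while the algorithm pays at least $\eta\pi_j$. As in (a), the input stays admissible.

Slot $m+1$ is never reached, since the load of the free source would exceed $(m+1)(1-\eta)=\beta$. So each round costs the algorithm at least $\eta\pi_1=\alpha BQ^{-m}$. Hence $\lfloor n/(m+1)\rfloor\le Q^m$. □

### A.6 Proof of Proposition 4.4

(a) Use one free source of capacity 1 over $n-1$ slots of demand 1. Slot $j$ also has a one-slot source with capacity 1, zero fixed cost and unit cost $(4\alpha)^j$. The first $j$ slots have $\mathrm{OPT}\le2(4\alpha)^{j-1}$, so the algorithm pays at most $(4\alpha)^j/2$ for them. It therefore takes at least $1/2$ from the free source in every slot.

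(b) Put $h=\lfloor\log n\rfloor$, $m=2^h$ and $T_0=h4^m$. Source $i\le m$ is free and has capacity 1, limit $k_i=4^{-i}$, and interval $[1,iT_0]$.

Start with $[l,r]=[1,m]$. For $q=0,\dots,h-1$, issue a total demand of $(r-l+1)/2$, spread evenly over $4^r$ consecutive slots starting at $(l-1)T_0+q4^m+1$. Then keep the half of the range with the larger average load. The discarded half can serve this demand offline, with each source supplying $4^{-r}$ per slot. So the input is feasible.

During these slots the sources below $l$ have departed, and those above $r$ supply at most $\sum_{i>r}4^{r-i}\le1/3$. The range has at least two sources, so its average load rises by at least $\frac12-\frac16=\frac13$. The last remaining source has load at least $h/3$. □
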